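# EXACT SCALAR RECONSTRUCTION ASYMPTOTICS AND OPTIMAL SWEEPS UNDER LIPSCHITZ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random vector in $\mathbb R^d$ can pass through one real coordinate with small average error if the encoder and decoder may be steep. We ask how much error remains when the product of their Lipschitz constants is at most $\Lambda$. For the uniform law on a cube, the optimal mean squared error is known to be of order $\Lambda^{-2/(d+1)}$. We prove that the rescaled error converges and identify its limit. The result holds for every loss exponent $p\ge1$ and every almost everywhere continuous density with a finite $p$th moment. In the plane, no continuity is needed. The limit is a constant depending on $d$ and $p$, multiplied by the least cost of sweeping the density with a moving hypersurface. The upper rate holds for all laws with a finite $p$th moment, and finite ReLU networks have the same optimal risk at every budget. For the cube under squared loss, the limit is $(d+3\log d+O(1))/(2\pi e)$ as $d\to\infty$.

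## 1 INTRODUCTION

An autoencoder with a scalar bottleneck replaces its input by a point on a curve. Accuracy requires the curve to pass near most inputs, so neighboring inputs must sometimes receive distant codes. A Lipschitz encoder crosses the intervening codes on a set of positive probability, where reconstruction is poor.

Anonymous (2026, Theorem 5) quantified this conflict for a uniform input on $[0,1]^d$. Under a Lipschitz product budget $\Lambda$, the optimal mean squared error lies between $c_d\Lambda^{-2/(d+1)}$ and $C_d\Lambda^{-2/(d+1)}$. The two constants come from unrelated arguments, and the stated upper constant is at least $d+4d^3$. That theorem does not say whether the rescaled error converges, which constructions are asymptotically optimal, or how the error depends on the input law.

We make three contributions. **First**, we determine the exact asymptotic risk for general densities and all $p$th-power losses (Theorem 4). The limit is a nonlocal geometric functional, which selects the order in which the decoder should visit the input space. **Second**, we prove that the upper rate holds for every law with a finite $p$th moment (Theorem 3). **Third**, we compute two leading terms of the squared-loss limit in high dimension for the cube, the Gaussian, and all other laws with i.i.d. log-concave coordinates (Theorem 7).

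## 2 Relation to Existing Theory

The closest result is that of Anonymous (2026). We take from it the model, the use of the coarea formula to charge error to encoder level sets, and the construction of encoders by Lipschitz extension across thin bands. Its lower bound estimates every level set by one isoperimetric constant. Ours converts an arbitrary encoder into a competitor in a geometric variational problem, with no loss at leading order.

Our theorem is a counterpart of Zador's theorem in vector quantization (Zador, 1982; Graf & Luschgy, 2000). When the encoder is unrestricted and the decoder has limited length, one obtains the average-distance problem for curves (Lu & Slepčev, 2016). Mosconi & Tilli (2005) found its large-length asymptotics for connected sets, including the planar constant. The idea of tiling by a nearly optimal pattern and localizing to small cubes comes from this literature, and we claim no novelty for Lemma 2. The limits of Zador and of Mosconi and Tilli depend only on the integral of a power of the density. A Lipschitz encoder makes the order of traversal matter as well.

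Other related work measures different quantities. Cohen et al. (2022) study worst-case approximation by Lipschitz encoder–decoder pairs. Kvalheim & Sontag (2024) establish approximate autoencoding without a Lipschitz budget. Floor & Ramstad (2009) analyze curve codes under channel noise. Medina & Lam (2026) bound derivative error when one map both encodes and decodes.

## 3 Reconstruction Risk and Sweep Cost

Fix an integer $d\ge2$ and a real $p\ge1$, and put
$$\alpha=\frac{p}{d-1+p},\qquad q=\frac p{d-1}.$$
We write $|\cdot|$ for Euclidean norm and for Lebesgue measure, $Q_d=[0,1]^d$, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. Constants $C$ depend only on $d$ and $p$. For a law $\mu$ on $\mathbb R^d$ with finite $p$th moment, define
$$\mathcal E(\mu,\Lambda)=\inf_{\mathrm{Lip}(\phi)\mathrm{Lip}(\psi)\le\Lambda}\int|x-\psi(\phi(x))|^p\,d\mu(x),\tag{1}$$
where $\phi:\mathbb R^d\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R^d$. We identify a density with its law. By McShane extension, measuring $\mathrm{Lip}(\phi)$ only on the support gives the same value. After rescaling the code, we always assume $\mathrm{Lip}(\phi)\le\Lambda$ and $\mathrm{Lip}(\psi)\le1$.

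Piecewise affine maps are continuous and have finitely many pieces. They are exactly the finite ReLU networks (Arora et al., 2018). A *sweep* is a piecewise affine $u:\mathbb R^d\to\mathbb R$ with $\nabla u\ne0$ almost everywhere. One may think of $u(x)$ as the time at which a moving front reaches $x$. For a density $f$, set
$$W_u(x)=\int_{\{u=u(x)\}}|y-x|^pf(y)\,d\mathcal H^{d-1}(y),\qquad J(u;f)=\int f^{1-\alpha}W_u^\alpha\,dx,\qquad S(f)=\inf_{u\text{ a sweep}}J(u;f).\tag{2}$$
By the coarea formula, changing $f$ on a null set does not change $J$.

The remaining ingredient does not depend on $f$. With $\mathcal C$ ranging over curves of length at most $\ell$, let
$$\theta=\liminf_{\ell\to\infty}\ \ell^q\inf_{\mathcal C}\int_{Q_d}\operatorname{dist}(x,\mathcal C)^p\,dx,\qquad\kappa=\frac{\theta^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}}.$$
The weighted arithmetic–geometric mean inequality gives
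$$\inf_{\rho>0}\,(\theta a\rho^{-q}+b\rho)=\kappa\,a^{1-\alpha}b^\alpha\qquad(a,b\ge0).\tag{3}$$

**Lemma 1** (Two reductions). *(i) The infimum (1) is unchanged if $\phi$ must be a sweep and $\psi$ piecewise affine. Thus Lipschitz maps and finite ReLU networks have the same optimal risk at every budget. (ii) If $\chi$ is a continuous, compactly supported probability density, then $\mathcal E(f,\Lambda)\le\mathcal E(f*\chi,\Lambda)$ and $S(f)\le S(f*\chi)$.*

**Lemma 2** (The curve constant). *We have $(1+q)^{-1}\omega_{d-1}^{-q}\le\theta\le\Gamma(1+q)\,\omega_{d-1}^{-q}$. For $d=2$, $\theta=2^{-p}/(p+1)$.*

Both lemmas are proved in Appendix A.

## 4 A Distribution-Free Rate

**Theorem 3** (Upper rate for every law). *For every law $\mu$ with finite $p$th moment and every $\Lambda\ge1$,*
$$\mathcal E(\mu,\Lambda)\le C\Lambda^{-\alpha}\inf_{z\in\mathbb R^d}\int|x-z|^p\,d\mu(x).$$

*Proof sketch.* Construct a code on one spherical shell and repeat it at all dyadic scales. After a random rotation and dilation, its expected loss at every point $x$ is at most $C\Lambda^{-\alpha}|x|^p$. Appendix B contains the proof. □

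The corresponding bound in quantization uses a moment of order larger than $p$ (Graf & Luschgy, 2000). No extra moment is needed here, because the budget does not limit the total length of the decoder curve.

## 5 Lipschitz Constraints and the Exact Asymptotic Risk

Call $f$ *locally nondegenerate* if almost every point of $\{f>0\}$ has a neighborhood on which $\operatorname{ess\,inf}f>0$. This includes all lower semicontinuous densities and all almost everywhere continuous densities.

**Theorem 4** (Exact scalar risk). *Let $f$ be a probability density on $\mathbb R^d$ with finite $p$th moment. If $d=2$ or $f$ is locally nondegenerate, then*
$$\lim_{\Lambda\to\infty}\Lambda^{p/(d-1+p)}\,\mathcal E(f,\Lambda)=\kappa\,S(f)<\infty.\tag{4}$$
*The same limit holds for finite ReLU networks. It is positive whenever $f$ is locally nondegenerate.*

*Proof sketch.* Let the decoder follow a sweep $u$ and lay down length $\rho(x)\Lambda^{1-\alpha}$ per unit volume. Distance to the curve costs $\Lambda^{-\alpha}\theta\int f\rho^{-q}$. Each unit of length laid near $x$ forces a transition layer of thickness $1/\Lambda$ along the whole current front, at cost $W_u(x)/\Lambda$. Optimizing $\rho$ by (3) gives $\kappa J(u;f)\Lambda^{-\alpha}$.

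For the converse, the level sets of an encoder may have very large area and may oscillate from one code value to the next. In each small box we retain a bounded number of cheap level sets, and reassemble them into a sweep. The cost of this sweep is then charged to the original encoder. Appendices C–E prove (4), and Appendix F proves positivity. □

**Remark 5** (The cube). For $f=\mathbf 1_{Q_d}$ and $p=2$, Theorem 4 replaces the two constants of Anonymous (2026, Theorem 5) by a single asymptotic constant. It also shows that codes built from sweeps are asymptotically optimal.

**Remark 6** (Positivity needs a hypothesis). Let $F\subset[0,1]$ be a Cantor set of positive measure. The uniform density on $F\times Q_{d-1}$ has $S(f)=0$ and risk $o(\Lambda^{-\alpha})$, because fronts can lie in the gaps (Appendix D). Its Zador functional is that of a box of equal volume.

## 6 Explicit Constants for Product Laws

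Let $p=2$. In the plane, Lemma 2 gives $\kappa=(3/4)^{2/3}$. On the unit square, the sweep $u(x)=x_1$ has $\int_{Q_2}W_u=1/6$. By Jensen's inequality the limit (4) is at most $1/4$, whereas the large-budget upper constant of Anonymous (2026) is $34$. In high dimension, both factors in (4) can be evaluated.

**Theorem 7** (High-dimensional constant). *Let $p=2$, let $f_0$ be a log-concave density on $\mathbb R$ with entropy $\mathrm h=-\int f_0\log f_0$, and let $f=f_0^{\otimes d}$. As $d\to\infty$,*
$$\lim_{\Lambda\to\infty}\Lambda^{2/(d+1)}\mathcal E(f,\Lambda)=\frac{e^{2\mathrm h}}{2\pi e}\,\bigl(d+3\log d+O(1)\bigr),$$
*where the implied constant depends only on $f_0$. The sweep by coordinate hyperplanes is optimal up to a factor $1+O(1/d)$.*

The prefactor is $1/(2\pi e)$ for the cube and $1$ for the standard Gaussian. Appendix F gives the proof.

## 7 Discussion and Conclusion

To leading order, Lipschitz scalar coding consists of a local problem and a global one. The local problem is to place a curve efficiently, and it determines $\kappa$. The global problem is to order the input space, and it determines $S(f)$.

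The limit is variational, and we have no closed form for it in a fixed dimension, even for the square. We evaluate $\theta$ exactly only in the plane. For $d\ge3$ and densities that are not locally nondegenerate, we prove only the upper bound in (4). Speeds of convergence, network sizes, and wider bottlenecks are not treated.

## A Proofs of the Reductions and Curve Estimates

### A.1 Proof of Lemma 1

Take a dense sequence $(z_j)$ in $\mathbb R^d$ and polyhedral norms with $(1-\varepsilon_n)|x|\le\|x\|_{(n)}\le|x|$, where $\varepsilon_n(1+\max_{j\le n}|z_j|)\to0$. The functions
$$\phi_n(x)=\min_{j\le n}\{\phi(z_j)+\Lambda\|x-z_j\|_{(n)}\}$$
are $\Lambda$-Lipschitz sweeps converging pointwise to $\phi$. Let $\psi_n$ interpolate $\psi$ with mesh $1/n$ on $[-n,n]$ and be constant on each remaining half-line. It is $1$-Lipschitz. The errors $|x-\psi_n(\phi_n(x))|$ converge pointwise and are bounded by a fixed multiple of $1+|x|$. Dominated convergence proves (i).

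The risk of a fixed pair is linear in $f$, and $J(u;f)$ is concave in $f$ by Hölder's inequality. The infima $\mathcal E$ and $S$ are translation invariant, and $f*\chi$ is an average of translates of $f$. This proves (ii). □

### A.2 Proof of Lemma 2

We use two elementary facts.

*Tubes.* A curve of length $\ell$ satisfies the classical bound
$$|\{x:\operatorname{dist}(x,\mathcal C)<r\}|\le\omega_{d-1}r^{d-1}\ell+\omega_dr^d.\tag{5}$$
Indeed, appending a segment of length $s$ to a polygon adds at most the neighborhood of that segment minus the ball around its initial point. This has volume $\omega_{d-1}r^{d-1}s$. Polygonal approximation gives the general case.

*Joining.* For $\varepsilon>0$, any $N$ arcs in a fixed bounded set can be joined into one curve with added length at most $\varepsilon N+O_\varepsilon(1)$. Partition the set into finitely many pieces of diameter at most $\varepsilon$, and group the arcs by the pieces containing their endpoints. Traverse the arcs of each group in alternating directions, then move to the next group.

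Integrating (5) up to $r_0=(\omega_{d-1}\ell)^{-1/(d-1)}$ gives
$$\int_{Q_d}\operatorname{dist}(x,\mathcal C)^p\,dx\ge\int_0^{r_0}pr^{p-1}\bigl(1-\omega_{d-1}r^{d-1}\ell-o(1)\bigr)dr=\frac{1-o(1)}{1+q}\,r_0^p.$$
This is the lower bound. Zador's random-coding bound provides $N$ points in $Q_{d-1}$ with mean $p$th-power distance at most $(\Gamma(1+q)\omega_{d-1}^{-q}+o(1))N^{-q}$ (Zador, 1982; Graf & Luschgy, 2000). The vertical unit segments over these points can be joined into a curve of length $N+o(N)$, which gives the upper bound. For $d=2$, equally spaced points match the lower bound. □

### A.3 A local lower bound

**Lemma 8.** *For each $\eta\in(0,1)$ there is $\sigma>0$ with the following property. Given a cube $Q$ and $\tau>0$, there is $c$ such that every union $\mathcal C$ of $N$ arcs, each of length at most $\tau$ and lying within $2\tau$ of $Q$, satisfies*
$$\int_Z\operatorname{dist}(x,\mathcal C)^p\,dx\ge(1-\eta)\,\theta\,|Z|^{1+q}(N\tau+c)^{-q}$$
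*for all measurable $Z\subset Q$ with $|Z|\ge(1-\sigma)|Q|$. If $d=2$, this holds for all measurable $Z\subset Q$.*

*Proof.* Scale $Q$ to $Q_d$, fix a small $\beta>0$, and put $\ell=N\tau+c$. For large $c$, the arcs can be joined into a curve of length at most $(1+\beta)\ell$. Append a serpentine curve of length at most $\beta\ell$ passing within $C(\beta\ell)^{-1/(d-1)}$ of every point of $Q_d$. For large $c$, the definition of $\theta$ gives
$$(1-\beta)\theta\bigl((1+3\beta)\ell\bigr)^{-q}\le\int_Z\operatorname{dist}(x,\mathcal C)^p\,dx+C\sigma(\beta\ell)^{-q}.$$
Choose $\beta$ and then $\sigma$ small.

If $d=2$ and $c$ is large, (5) bounds the area within distance $r\le1$ of the joined curve by $2r\ell'$, where $\ell'=(1+2\beta)\ell$. Integrating $pr^{p-1}(|Z|-2r\ell')_+$ gives $\theta|Z|^{1+p}(\ell')^{-p}$. □

## B Local Codes and Proof of the Distribution-Free Rate

From now on, $L=\Lambda^{1-\alpha}$. Note that $L^{-q}=L/\Lambda=\Lambda^{-\alpha}$.

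**Lemma 9** (Local code). *Let $A$ be a convex polytope with nonempty interior and diameter at most $\delta$, and let $\rho,\eta>0$. Put $\ell=\rho|A|L$. For large $\Lambda$, there are a $\Lambda$-Lipschitz $v:\mathbb R^d\to[0,\ell]$ and a $1$-Lipschitz $\psi:[0,\ell]\to\mathbb R^d$, whose image is within $o(1)$ of $A$, such that*
$$\int_A|x-\psi(v(x))|^p\,dx\le\Lambda^{-\alpha}|A|\bigl((1+\eta)\theta\rho^{-q}+C\rho\,\delta^{d-1+p}\bigr).$$

*Proof.* Fix a small $\beta>0$. There are arbitrarily large $\ell_0$, a $1$-Lipschitz $\psi_0:[0,\ell_0]\to Q_d$, and a Lipschitz $v_0:Q_d\to[0,\ell_0]$ with
$$\int_{Q_d}|x-\psi_0(v_0(x))|^p\,dx<(1+\beta)\theta\ell_0^{-q}.$$
To obtain them, project a nearly optimal curve onto $Q_d$ and approximate a measurable nearest-point parameter in $L^1$.

Define $a$ by $\ell_0a^{1-d}=(1-\beta)\rho L$. Place a scaled copy of this pair in each half-open grid cube of side $a$ meeting $A$, and join the curves in lexicographic order. By convexity, a join within a row has length at most $Ca$. There are at most $C(\delta/a)^{d-1}$ joins between rows, each of length at most $2\delta$. The total length is at most $(|A|+o(1))\ell_0a^{1-d}+C\delta^da^{1-d}$, which is below $\ell$ if $\ell_0$ is large. Let $\psi$ traverse this curve at speed at most one and then stop.

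Let $\tilde v$ be the resulting encoder, which is discontinuous across cube walls. Its mean loss in each cube is at most $(1+\beta)\theta((1-\beta)\rho)^{-q}\Lambda^{-\alpha}$. Set
$$v(x)=\min\Bigl\{\ell,\ \inf_y\bigl(\tilde v(y)+\Lambda|x-y|\bigr)\Bigr\},$$
with $y$ ranging over the cubes. A layer of cubes with the same first index uses a code interval of length at most $T=C\rho La\delta^{d-1}$. If $v(x)\ne\tilde v(x)$, some $y$ therefore satisfies
$$\Lambda|x-y|<\tilde v(x)-\tilde v(y)\le T(2+|x-y|/a).$$
Since $T/a=o(\Lambda)$, we get $|x-y|\le4T/\Lambda$. Once $\Lambda\ge\mathrm{Lip}(v_0)$, the point $y$ lies in another cube. Thus $v$ differs from $\tilde v$ on a fraction at most $CT/(a\Lambda)\le C\rho\delta^{d-1}\Lambda^{-\alpha}$ of each cube. The loss there is at most $(2\delta)^p$. Taking $\beta$ small completes the proof. □

*Proof of Theorem 3.* Translate so that $z=0$. Constant reconstruction handles bounded $\Lambda$. For large $\Lambda$, apply Lemma 9 to $[-2,2]^d$ with $\rho=\eta=1$. Add two segments to the curve and shift the code, so that $\psi(0)=\psi(\ell)=0$ with $\ell\asymp L$. On the shell $H=\{1\le|x|\le2\}$, put
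$$\hat v(x)=\max\bigl\{\ell-\Lambda(2-|x|),\ \min\{v(x),\Lambda(|x|-1)\}\bigr\}.$$
This equals $0$ on the inner sphere and $\ell$ on the outer sphere. It differs from $v$ on volume at most $C\ell/\Lambda$, so its integrated loss on $H$ is at most $C\Lambda^{-\alpha}$. For $k\in\mathbb Z$, $x\in H$, and $t\in[0,\ell]$, define
$$\phi_*(2^kx)=2^k(\ell+\hat v(x)),\qquad\psi_*(2^k(\ell+t))=2^k\psi(t).$$
Set $\phi_*(0)=0$, and $\psi_*=0$ on $(-\infty,0]$. The pieces agree on their boundaries. Hence $\mathrm{Lip}(\phi_*)\le\Lambda$, $\mathrm{Lip}(\psi_*)\le1$, and
$$0\le\phi_*(x)\le CL|x|,\qquad|\psi_*(t)|\le C|t|/L.\tag{6}$$

Let $O$ be a Haar-distributed orthogonal matrix, and let $\log_2\lambda$ be independent and uniform on $[0,1]$. The pair $x\mapsto\phi_*(\lambda Ox)/\lambda$, $t\mapsto O^{-1}\psi_*(\lambda t)/\lambda$ has the same Lipschitz bounds and satisfies (6). With $e(y)=|y-\psi_*(\phi_*(y))|$, the ratio $e(y)/|y|$ is invariant under doubling. The expected loss of the random pair at $x$ is therefore a constant multiple of $|x|^p\int_He(y)^p|y|^{-d-p}dy$, and is at most $C\Lambda^{-\alpha}|x|^p$. Integrate against $\mu$ and choose a realization no worse than the mean. □

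## C Gluing Along Ordered Partitions

Write $|\Sigma|_g=\int_\Sigma g\,d\mathcal H^{d-1}$. For $\Omega=[-R,R]^d$ with $R\ge1$, define the tail term
$$T_R(g)=b_R+b_R^\alpha\Bigl(\int|x|^pg\Bigr)^{1-\alpha}+\int_{\Omega^c}|x|^pg,\qquad b_R=R^{p+1}|\partial\Omega|_g.$$
Hölder's inequality and $\int_\Omega|x|^{1-d}dx\le CR$ give
$$\bigl(R^p|\partial\Omega|_g\bigr)^\alpha\int_\Omega g^{1-\alpha}\le CT_R(g).\tag{7}$$

An *ordered partition* is a list of cells $A_1,\dots,A_n$ with disjoint interiors and union $\Omega$. Each cell is a finite union of closed, full-dimensional convex polytopes. The *front* of $A_k$ and its cost are
$$\Sigma_k=\bigcup_{i<j,\ i\le k\le j\le n}(A_i\cap A_j),\qquad W_k=\int_{\Sigma_k}\max_{x\in A_k}|y-x|^p\,g(y)\,d\mathcal H^{d-1}(y).$$
Put $W_k^+=W_k+(2\sqrt dR)^p|\partial\Omega|_g$.

**Lemma 10** (Gluing). *Let $g$ be a continuous probability density with finite $p$th moment.*

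*(a) If the cells are convex with diameter at most $\delta$, and $G_k=\max_{A_k}g$, then*
$$\limsup_{\Lambda\to\infty}\Lambda^\alpha\mathcal E(g,\Lambda)\le\kappa\sum_k|A_k|G_k^{1-\alpha}\bigl(W_k^++CG_k\delta^{d-1+p}\bigr)^\alpha+CT_R(g).$$

*(b) If the partition refines a partition of $\Omega$ into coordinate boxes with sides at most $\delta$, then*
$$S(g)\le\sum_kW_k^\alpha\int_{A_k}g^{1-\alpha}+C\delta^p+CT_R(g).\tag{8}$$

*Proof.* Let $A_{n+1}$ be the closure of $\Omega^c$. Given $0=s_0<\dots<s_n<s_{n+1}=\infty$, real functions $0\le v_k\le s_k-s_{k-1}$, and a slope $M$, set
$$U(x)=\min_{k\le n+1}\bigl\{s_{k-1}+\max\bigl(v_k(x),M\operatorname{dist}(x,A_k)\bigr)\bigr\}.$$
In both parts the partition is fixed, and $s_n+v_{n+1}(x)\le Mh(1+|x|)$ with $h\to0$.

On $A_j$, the $j$th term equals $s_{j-1}+v_j$ and later terms are no smaller. An earlier term can be smaller only within distance $O(h)$ of its cell. Consider the finitely many hyperplanes carrying facets of cells. The *edge zone* is a sufficiently large $O(h)$-neighborhood, within $2\Omega$, of their pairwise intersections. It is covered by $O(h^{2-d})$ balls of radius $O(h)$. Hence it has volume $O(h^2)$ and meets any hyperplane in area $O(h)$.

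Outside the edge zone, at most one of the hyperplanes is close enough to matter. So $U=s_{j-1}+v_j$ on $A_j$, except in the edge zone and in *collars*. A collar consists of points of $A_j$ at distance $r=O(h)$ from a flat face of $A_i\cap A_j$ with $i<j$, and there
$$U=\min\{s_{i-1}+\max(v_i,Mr),\ s_{j-1}+v_j\}.\tag{9}$$

*(a)* Use Euclidean distance and $M=\Lambda$. For $k\le n$, take $v_k$ and its curve from Lemma 9 with parameters $\rho_k$ and $\eta$. For $k=n+1$, take a pair from Appendix B satisfying (6) whose risk on $\Omega^c$ is at most $C\Lambda^{-\alpha}\int_{\Omega^c}|x|^pg$. Join the curves in order by segments to form the decoder. Then $s_k-s_{k-1}=\rho_k|A_k|L+O(1)$, $h=O(\Lambda^{-\alpha})$, and $U$ is $\Lambda$-Lipschitz. By (6), the loss on $2\Omega$ is at most $CR^p$, so the edge zone contributes $o(\Lambda^{-\alpha})$.

In a collar, suppose that $s_{i-1}+\Lambda r\in[s_{k-1},s_k]$ with $i\le k\le\min(j,n)$. By (9), $U$ lies in the same interval and equals either $s_{i-1}+\Lambda r$ or $s_{k-1}+v_k$. The reconstruction is thus within $o(1)$ of $A_k$, except for a set of $r$ of length $O(1/\Lambda)$ coming from the joining segments. For fixed $k$, these layers lie over $\Sigma_k\cup\partial\Omega$ and have thickness $(s_k-s_{k-1})/\Lambda$. They contribute at most $\Lambda^{-\alpha}(\rho_k|A_k|W_k^++o(1))$.

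Beyond these layers, $U=s_{j-1}+v_j$ if $j\le n$. If $j=n+1$, the same holds after one more layer of thickness at most $CRL/\Lambda$, which contributes at most $\Lambda^{-\alpha}(Cb_R+o(1))$. The rescaled risk therefore has upper limit at most
$$\sum_k|A_k|\Bigl[(1+\eta)\theta G_k\rho_k^{-q}+\rho_k\bigl(W_k^++CG_k\delta^{d-1+p}\bigr)\Bigr]+CT_R(g).$$
Let $\eta\to0$ and apply (3).

*(b)* Use $\ell_\infty$ distance and $s_k=k$. For $k\le n$, let $v_k$ be $(x_1+2R)/(4R)$ clipped to $[0,1]$, and let $v_{n+1}(x)=\|x\|_\infty$. Here $h=O(1/M)$, and $U$ is a sweep for large $M$. Each level set lies in a number of hyperplanes bounded independently of $M$. Hence $W_U$ is bounded on $2\Omega$ uniformly in $M$, and the edge zone contributes $o(1)$ to it.

Let $x$ be interior to $A_k$, with $k\le n$, and let $B$ be the box containing $A_k$. For large $M$, $U(x)\in(k-1,k)$. By (9), outside the edge zone the level set through $x$ is contained in:

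- the part of $\{y_1=x_1\}$ within $O(h)$ of $A_k$;
- one translate, by $O(h)$, of each face of $\Sigma_k\cup\partial\Omega$.

Consequently
$$\limsup_{M\to\infty}W_U(x)\le W_k^++C\delta^p\,|B\cap\{y_1=x_1\}|_g.$$
By Hölder's inequality and $\alpha(d-1+p)=p$, the last term contributes at most $C\delta^p\int_Bg$ to $J$ over $B$.

For $x\notin\Omega$ farther than $O(h)$ from $\Omega$, the level set is $\{\|y\|_\infty=\|x\|_\infty\}$. Hölder's inequality on each such surface bounds the exterior contribution by $C\int_{\Omega^c}|x|^pg$. The reverse Fatou lemma, subadditivity of $t\mapsto t^\alpha$, and (7) give (8). □

**Regular levels.** For a general density $f$ with finite $p$th moment, fix mollifications $f^{(l)}$ with radii tending to zero and $\sum_l\|f^{(l)}-f\|_1<\infty$. Call a level set of a sweep *regular* if $f$ is integrable on it and $f^{(l)}\to f$ in $L^1(\mathcal H^{d-1})$ on it. By coarea, almost every level is regular. We call $R$ regular if $\partial\Omega$ is a regular level of $\|x\|_\infty$. Then $T_R(f^{(l)})\to T_R(f)$. Since $\int_1^\infty b_R\,dR/R<\infty$, there is a sequence of regular $R\to\infty$ along which $T_R(f)\to0$.

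Apply (8) to $f^{(l)}$, use Lemma 1(ii), and let $l\to\infty$. This shows that **(8) also holds for $f$**, provided $R$ is regular and all cell boundaries lie in finitely many regular levels.

## D Proof of the Asymptotic Upper Bound

We show that $\limsup\Lambda^\alpha\mathcal E(f,\Lambda)\le\kappa S(f)$ for every density with finite $p$th moment. Fix a sweep $u$, a regular $R$, and $g=f^{(l)}$.

Divide $\Omega$ into convex polytopes $P$ of diameter at most $\delta$ on which $u$ is affine. Intersect them with the slabs $\{i\varepsilon\le u\le(i+1)\varepsilon\}$. Order the full-dimensional cells by $i$, breaking ties arbitrarily. The front of a cell lies in its own slab and is contained in the union of:

- the walls of the polytopes;
- at most two level sections of its own polytope;
- at most one level section of each other polytope.

For almost every $x$, the area of the walls inside the slab of $x$ tends to zero with $\varepsilon$. Integrals of continuous functions over $P\cap\{u=t\}$ are continuous in $t$, except at two values. The index $k(x)$ of the cell containing $x$ therefore satisfies
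$$\limsup_{\varepsilon\to0}W_{k(x)}\le\int_{\Omega\cap\{u=u(x)\}}(|y-x|+\delta)^pg(y)\,d\mathcal H^{d-1}(y)+C\delta^{d-1+p}\max_\Omega g.$$
The costs $W_k$ are bounded uniformly in $\varepsilon$, and the right side is bounded uniformly in $x$ and $\delta\le1$. Apply Lemma 10(a), and let $\varepsilon\to0$ and then $\delta\to0$. With (7) and Lemma 1(ii), this gives
$$\limsup_{\Lambda\to\infty}\Lambda^\alpha\mathcal E(f,\Lambda)\le\kappa J(u;g\mathbf 1_\Omega)+CT_R(g).$$

The image under $u$ of Lebesgue measure on $\Omega$ has bounded density. By coarea, the linear map from $g\mathbf 1_\Omega$ to its $W_u$ is thus bounded on $L^1(\Omega)$. Hölder's inequality makes $J(u;g\mathbf 1_\Omega)$ continuous in $g\in L^1$. Letting $l\to\infty$ gives the bound $\kappa J(u;f)+CT_R(f)$. Let $R\to\infty$ along the sequence above, and take the infimum over $u$. □

For Remark 6, take $R=2$, so that $T_R(f)=0$. Use a grid of boxes with sides at most $\delta$ and regular walls, where the walls normal to the first axis avoid $F$. In lexicographic order, the $f$-mass of a front is carried by at most $2d$ hyperplanes parallel to the first axis, inside one slab of width $\delta$. Hence $W_k=O(\delta)$, and (8) gives $S(f)=0$.

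## E Proof of the Asymptotic Lower Bound

Fix a regular $R$, a small $\eta>0$, and then a small $\delta>0$. Cut $\Omega$ by regular coordinate hyperplanes into boxes $B$ with sides in $[\delta/C,\delta]$. By averaging over the positions of the hyperplanes, we can arrange that $\sum_B|\partial B|_f\le C/\delta$. Define thresholds
$$K_B=\frac{|\partial B|_f+\delta^{d-1}}\eta,\qquad\text{so that}\qquad\sum_BK_B\le\frac{C_{\eta,R}}\delta.$$
Let $\Delta(B,B')$ be the largest distance between a point of $B$ and a point of $B'$. The two boxes are *far* if $\Delta(B,B')\ge\delta/\eta$, and *near* otherwise.

Now fix a small $\gamma>0$. Constants $C_*$ may depend on $d,p,f,R,\eta$, and the boxes, but not on $\gamma$, $\Lambda$, or the code. By Lemma 1 and Theorem 3, it suffices to consider pairs $(\phi,\psi)$ in which $\phi$ is a sweep and the risk $D$ is $O(\Lambda^{-\alpha})$. Write
$$e(x)=|x-\psi(\phi(x))|,\qquad P_B(t)=|B\cap\{\phi=t\}|_f.$$
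We will repeatedly use the Hölder bound $\int_Zf^{1-\alpha}\le|Z|^\alpha$.

### E.1 A scale at which the cheapest levels vary slowly

Let $b=\lceil\gamma^{-2}\rceil$. For $N=b^j$, partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_N$, called *windows*, whose preimages under $\phi$ have equal volume in $\Omega$. These partitions are nested as $j$ grows. Put
$$\pi_{m,B}=\min\Bigl\{K_B,\ \operatorname*{ess\,inf}_{I_m}P_B\Bigr\},\qquad a_j=\frac1N\sum_{m,B}\pi_{m,B}.$$
The sequence $a_j$ is nondecreasing and lies in $[0,C_*]$. Fix $1\le j\le b$ with $a_j-a_{j-1}\le C_*/b$. Then $b\le N\le b^b$, whatever the value of $\Lambda$.

At most a fraction $1/b$ of adjacent windows have different parents at scale $j-1$. Comparing the other pairs with their common parent gives
$$\frac1N\sum_{m<N}\sum_B|\pi_{m+1,B}-\pi_{m,B}|\le2(a_j-a_{j-1})+\frac{C_*}b\le C_*\gamma^2.$$
Call $m\in\{1,\dots,N-1\}$ *steady* if
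$$\sum_B|\pi_{m+1,B}-\pi_{m,B}|\le\gamma\qquad\text{and}\qquad\sum_B\bigl|\partial B\cap\phi^{-1}(I_m\cup I_{m+1})\bigr|_f\le\gamma.\tag{10}$$
The second sum has average at most $C_*/N\le C_*\gamma^2$. By Markov's inequality, at most $C_*\gamma N$ indices are not steady. Call $I_k$ *calm* if $k-1$ and $k$ are both steady. The points of $\Omega$ whose code is not in a calm window have volume at most $C_*\gamma$.

### E.2 Reassembling the level sets

Call $m$ *admissible for $B$* if $\pi_{m,B}<K_B$. In that case, choose a regular level $c_{m,B}\in I_m$ with
$$P_B(c_{m,B})\le\min\{K_B,\ \pi_{m,B}+\gamma\}.$$
The unbounded windows are always admissible, and we take $c_{1,B}<\min_\Omega\phi$ and $c_{N,B}>\max_\Omega\phi$. Consecutive admissible indices $m^-<m^+$ define a cell $A$, the closure of
$$\operatorname{int}B\cap\{c_{m^-,B}<\phi<c_{m^+,B}\}.$$
Empty cells are carried along formally and discarded after ordering. Define
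$$w_{m,B}=\sum_{B'\text{ far from }B}\Delta(B,B')^p\,\pi_{m,B'}.$$

Let $m(A)$ minimize $w_{m,B}$ among steady $m$ with $m^-\le m<m^+$, and set $w_A=w_{m(A),B}$. If there is no such $m$, call $A$ *exceptional* and set $m(A)=m^-$ and $w_A=0$. If a calm window $I_k$ meets $\phi(A)$, then $m^-\le k\le m^+$, so $k$ or $k-1$ is a candidate. Hence $A$ is not exceptional, and
$$w_A\le w_{k,B}+C_*\gamma.\tag{11}$$
In particular, exceptional cells have total volume at most $C_*\gamma$.

Order the cells by $m(A)$, breaking ties arbitrarily, and let $W_A$ be the front cost from Appendix C. Fix a nonexceptional cell $A\subset B$ and put $m=m(A)$. Its front lies in the union of $\partial A$ and the boundary, relative to $\Omega$, of the union $E$ of earlier cells. We have $|\partial A|_f\le3K_B$.

In any box $B'$, exactly one cell has $m^-\le m<m^+$. The lower cells of $B'$ precede $A$, and the higher ones follow it. So inside $B'$, the set $E$ is the sublevel set of $\phi$ at $c_{k,B'}$, where $k$ is one of the two indices of that cell. There are two cases.

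1. If $k\in\{m,m+1\}$, then $P_{B'}(c_{k,B'})\le\pi_{m,B'}+2\gamma$.
2. Otherwise $m$ or $m+1$ is inadmissible for $B'$, and (10) gives $K_{B'}\le\pi_{m,B'}+\gamma$. The level set in $B'$ and all walls of $B'$ together have $f$-mass at most $(1+\eta)K_{B'}\le(1+\eta)(\pi_{m,B'}+\gamma)$.

The rest of the boundary of $E$ lies on walls between two boxes of the first kind. There $\phi$ lies between the two chosen levels, hence in $I_m\cup I_{m+1}$. By (10), this part has $f$-mass at most $\gamma$. Summing over boxes,
$$W_A\le(1+\eta)w_A+n_B+C_*\gamma,\qquad n_B=5(\delta/\eta)^p\sum_{B'\text{ near }B}K_{B'}.$$
For an exceptional cell, $E$ still has one chosen level in each box, so $W_A\le C_*$.

Each box is near at most $C_\eta$ others. By Hölder's inequality,
$$\sum_Bn_B^\alpha\int_Bf^{1-\alpha}\le\Bigl(\sum_B|B|\,n_B\Bigr)^\alpha\le C_{\eta,R}\,\delta^{(d+p-1)\alpha}=C_{\eta,R}\,\delta^p.$$
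All cell boundaries lie in regular levels, so (8) yields
$$S(f)\le(1+\eta)\sum_Aw_A^\alpha\int_Af^{1-\alpha}+C_{\eta,R}\delta^p+C_*\gamma^\alpha+CT_R(f).\tag{12}$$
It remains to bound the sum in (12) by the risk.

### E.3 The price of decoder length

Put
$$w(t)=\int_{\{\phi=t,\ e>\delta\}}|y-\psi(t)|^pf(y)\,d\mathcal H^{d-1}(y).$$
Coarea and $|\nabla\phi|\le\Lambda$ give
$$D\ge\int_{\{e\le\delta\}}e^pf+\frac1\Lambda\int_{\mathbb R}w(t)\,dt.\tag{13}$$
Suppose that $A\subset B$, that $t$ lies in a calm window $I_k$ meeting $\phi(A)$, and that $\operatorname{dist}(\psi(t),B)\le\delta$. For $y$ in a box $B'$ far from $B$,
$$|y-\psi(t)|\ge\Delta(B,B')-C\delta\ge(1-C\eta)\Delta(B,B')>\delta.$$
Almost every level meets the box walls in zero area. By (11), almost every such $t$ therefore satisfies
$$w(t)\ge(1-C\eta)w_{k,B}\ge(1-C\eta)\,w_A',\qquad w_A':=(w_A-C_*\gamma)_+.\tag{14}$$

### E.4 Localization to small cubes

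Choose $c_0>0$ and a finite union $V$ of closed dyadic cubes, each in the interior of a box, such that $V_0=V\cap\{f\ge c_0\}$ misses at most volume $\gamma$ of $\Omega\cap\{f>0\}$. If $d\ge3$, local nondegeneracy and compactness let us also require $f\ge c_0$ almost everywhere on a neighborhood of $V$. Then $f^{(l)}\ge c_0$ on $V$ for large $l$, so $f\ge c_0$ holds $\mathcal H^{d-1}$-almost everywhere on the part of each regular level in $V$.

Subdivide $V$ into equal dyadic cubes. Shrink each concentrically by a fixed factor, losing total volume at most $\gamma$. Denote the resulting cubes by $Q$, their side by $s$, and the mean of $f$ on $Q$ by $f_Q$. Take $s$ so small that
$$\sum_Q\int_Q|f-f_Q|\le\frac{\eta c_0\gamma}2,\qquad s\,b^b\sum_BK_B\le c_0\gamma.\tag{15}$$
Choose $0<\tau<\delta/2$ such that distinct cubes are more than $3\tau$ apart. None of these choices depends on $\Lambda$ or on the code. Define
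$$Z_{Q,A}=\{x\in Q\cap A:\ \phi(x)\text{ is in a calm window},\ e(x)\le\tau,\ |f(x)-f_Q|\le\eta f_Q\}.$$

The three conditions remove little of $V_0$. The first removes volume at most $C_*\gamma$. The second removes at most $D/(c_0\tau^p)$, which is below $\gamma$ for large $\Lambda$. Where the third fails in $V_0$, we have $|f-f_Q|\ge\eta c_0/2$, so it removes at most $\gamma$ by (15).

With $\sigma$ from Lemma 8, *retain* a nonempty $Z_{Q,A}$ if $d=2$ or $|Z_{Q,A}|\ge(1-\sigma)|Q|$. We claim that the retained sets cover $\Omega\cap\{f>0\}$ up to volume $C_*\gamma$. For $d=2$ this has just been shown.

For $d\ge3$, we use the relative isoperimetric inequality: a set $E\subset Q_d$ has perimeter at least $4|E|(1-|E|)$ in the open cube (Ambrosio et al., 2016). If $A(Q)$ is the cell occupying most of $Q$, then
$$|Q\setminus A(Q)|\le\sum_A\frac{|Q\cap A|\,|Q\setminus A|}{|Q|}\le\frac s4\sum_A\mathcal H^{d-1}(Q\cap\partial A).$$
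A box $B$ has at most $N\le b^b$ chosen levels, each of area at most $K_B/c_0$ in $V\cap B$. By (15), $\sum_Q|Q\setminus A(Q)|\le\gamma$. Hence $\sum_Q|Q\setminus Z_{Q,A(Q)}|\le C_*\gamma$. The cubes for which $Z_{Q,A(Q)}$ is not retained have total volume at most $C_*\gamma/\sigma$. Since $\sigma$ depends only on $\eta,d,p$, the claim follows.

### E.5 Combining the two sources of error

Partition the code line into intervals of length $\tau$. For a retained $Z=Z_{Q,A}$, with $A\subset B$, let $\mathcal I_Z$ be the family of intervals meeting $\phi(Z)$. Their images under $\psi$ are arcs of length at most $\tau$ within $2\tau$ of $Q$. With $\ell_Z=\tau\,\#\mathcal I_Z+c$, Lemma 8 gives
$$\int_Ze^pf\ge(1-\eta)^2\,\theta f_Q|Z|^{1+q}\ell_Z^{-q}.$$

Remove from $\mathcal I_Z$ the at most $2N$ intervals containing a window endpoint or a chosen level of $B$. The remaining families are pairwise disjoint. Indeed, an interval shared by two cubes would put them within $3\tau$ of each other, and an interval shared by two cells of $B$ contains a chosen level. Inequality (14) holds almost everywhere on each remaining interval.

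Thus $Z$ and its remaining intervals contribute to the right side of (13) at least
$$(1-C\eta)\Bigl(\theta f_Q|Z|^{1+q}\ell_Z^{-q}+\frac{w_A'\ell_Z}\Lambda\Bigr)-O(\Lambda^{-1})\ \ge\ (1-C\eta)\,\kappa\Lambda^{-\alpha}(w_A')^\alpha\int_Zf^{1-\alpha}-O(\Lambda^{-1}).$$
Here we used (3), the identity $(1+q)(1-\alpha)=1$, and $f\le(1+\eta)f_Q$ on $Z$. The number of retained sets and the implied constants are bounded independently of $\Lambda$ and of the code. Since $w_A\le C_*$, summation and the covering claim give
$$\Lambda^\alpha D\ge(1-C\eta)\,\kappa\sum_Aw_A^\alpha\int_Af^{1-\alpha}-C_*\gamma^\alpha-o(1).$$
Inequality (12) shows that $S(f)<\infty$, and combining it with the last display gives
$$\liminf_{\Lambda\to\infty}\Lambda^\alpha\mathcal E(f,\Lambda)\ge(1-C\eta)\kappa S(f)-C_*\gamma^\alpha-C_{\eta,R}\delta^p-CT_R(f).$$
Let $\gamma\to0$, then $\delta\to0$, then $\eta\to0$, and finally $R\to\infty$ with $T_R(f)\to0$. Together with Appendix D, this proves (4). The statement for ReLU networks follows from Lemma 1. □

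## F Proofs of Positivity and the High-Dimensional Constant

Let $f=f_0^{\otimes d}$ with $f_0$ log-concave, let $\mu$ be its law, and put $H=\sup f_0$. There is $c_1>0$, independent of $d$, such that every Borel set $E$ has outer Minkowski content
$$\mu^+(E)\ge c_1\min\{\mu(E),1-\mu(E)\}.$$
The one-dimensional case is in Bobkov (1999), and dimension-free tensorization is due to Bobkov & Houdré (1997).

Fix a sweep $u$ and put $\nu(x)=\mu\{u<u(x)\}$. Under $\mu$, this variable is uniform on $[0,1]$. Let $E$ be $\{u<u(x)\}$ with the open ball $B(x,r)$ removed, so that $|\mu(E)-\nu(x)|\le H^d\omega_dr^d$. The density is bounded, decays exponentially, and is continuous off finitely many hyperplanes. Hence, for almost every $x$,
$$\mu^+(E)\le\bigl|\{u=u(x)\}\setminus B(x,r)\bigr|_f+H^dd\,\omega_dr^{d-1}.$$
This ball-removal argument follows Anonymous (2026, Lemma 13). It gives
$$W_u(x)\ge r^p\bigl(c_1\nu(x)(1-\nu(x))-\varepsilon\bigr),\qquad\varepsilon=H^d\omega_dr^{d-1}(d+c_1r).\tag{16}$$

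*Positivity.* For small $r$, (16) bounds $W_u$ below on $\{1/4\le\nu\le3/4\}$, uniformly in $u$. So the uniform density on any cube has $S>0$. A locally nondegenerate density dominates a positive multiple of such a density. Since $S$ is monotone and homogeneous of degree one, this completes the proof of Theorem 4. □

*Proof of Theorem 7.* Now $p=2$ and $\alpha=2/(d+1)$, and implied constants depend only on $f_0$. Take $r=(2H\omega_d^{1/d})^{-1}$. Then $r\asymp\sqrt d$ and $\varepsilon=O(\sqrt d\,2^{-d})$.

The event $G=\{c_1\nu(1-\nu)\ge2\varepsilon\}$ has probability $1-O(\varepsilon)$. By (16), $\mathbb E[\log W_u\mid G]\ge\log d-O(1)$. Since $-\log f$ has mean $d\,\mathrm h$ and variance $O(d)$, we have $\mathbb E[-\log f\mid G]=d\,\mathrm h+o(1)$. Jensen's inequality gives, uniformly in $u$,
$$J(u;f)=\mathbb E\,(W_u/f)^\alpha\ge\mu(G)\exp\bigl(\alpha(d\,\mathrm h+\log d-O(1))\bigr)\ge e^{2\mathrm h}d^\alpha\bigl(1-O(1/d)\bigr).$$

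For $u(x)=x_1$, we have $W_u(x)=f_0(x_1)\sum_{i\ge2}\int(y-x_i)^2f_0(y)\,dy$. Put $Z_\alpha=\int f_0^{1-\alpha}$, so that $\log Z_\alpha=\alpha\,\mathrm h+O(\alpha^2)$. The densities $f_0^{1-\alpha}/Z_\alpha$ have uniformly bounded second moments. Jensen's inequality under their product yields
$$J(u;f)\le Z_\alpha^{d-1}\bigl(O(d)\bigr)^\alpha\le e^{2\mathrm h}d^\alpha\bigl(1+O(1/d)\bigr).$$
So this sweep is optimal up to a factor $1+O(1/d)$, and
$$S(f)=e^{2\mathrm h}\Bigl(1+\frac{2\log d}d+O(1/d)\Bigr).$$

Finally, Lemma 2 and Stirling's formula give
$$\theta=\omega_{d-1}^{-2/(d-1)}\bigl(1+O(1/d)\bigr)=\frac d{2\pi e}\Bigl(1+\frac{\log d}d+O(1/d)\Bigr).$$
Since $\alpha\theta\to1/(\pi e)$, we have $\kappa=\theta(\alpha\theta)^{-\alpha}(1-\alpha)^{-(1-\alpha)}=\theta(1+O(1/d))$. The density $f$ is almost everywhere continuous, so Theorem 4 applies. Multiplying the expansions of $\kappa$ and $S(f)$ proves the result. □
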